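# Single-Trajectory Spectral Radius Estimation for Unstable Gaussian Systems and the Sample Complexity of the Packet-Drop Stabilizability Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant can be stabilized over a packet-dropping channel only if the reception rate $q$ exceeds $1-\rho^{-2}$, where $\rho$ is the spectral radius of the state matrix. Xu, Guo and Ferrari-Trecate test this condition using a least-squares model. We determine how many plant samples are needed when the state of an $n$-dimensional plant is measured along one trajectory, started at zero and driven by i.i.d. Gaussian inputs and noise. Fix the confidence level and the relative input power. For fixed $\rho>1$ and a length $T$ above a constant multiple of $n$, we construct an upper confidence bound for $\rho$ with error $O(\rho^{-T/n})$, uniformly over state matrices of arbitrary norm. As $n$ and $T/n$ grow, its worst-case error is $(1+o(1))(\rho^2-1)\rho^{-T/n}$, and no upper confidence bound does better. For fixed, known $q$ and a small margin $\Delta$, the worst-case sample complexity of the test is $2n\log(q\sqrt{1-q}/\Delta)/\log\frac1{1-q}$, up to an additive $O(n/\log\frac1\Delta+\log n)$. In contrast, for every large $T$ there is a four-dimensional plant on which least squares overestimates $\rho$ by a constant with probability at least $2/5$.

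## I. Introduction

Whether a networked control system (NCS) can be stabilized depends on the quality of the channel and on the spectral radius $\rho(A)$ of the plant [2]. For a known plant, the work [3] checks the relevant inequality from channel samples. Xu, Guo and Ferrari-Trecate [1] treat the case where the plant is also unknown. They identify $A$ by least squares and then apply an eigenvalue perturbation bound.

With $N$ trajectories, the error bound of [1] has order $N^{-1/(2n)}$. If $A$ has a stable mode, this bound does not vanish as the trajectories get longer. The sample complexities in [1] are linear in $n$ and inverse quadratic in the margin, but they require a tolerance larger than $2(1-1/n)\|A\|$. For $n\ge2$, such a tolerance exceeds $\rho(A)$ itself. Estimating $\rho(A)$ without first identifying $A$ is left there as future work.

For a scalar unstable system, the single-trajectory rate $\rho^{-T}$ is classical [4]. The authors of [5], [6] give finite-sample bounds for matrices whose unstable eigenvalues have geometric multiplicity one, with constants that depend on the Jordan decomposition. Without this assumption, least squares is inconsistent for $A$ [6]–[8]. The unstable part of a noiseless diagonalizable system is learned in [9]. The work [10] estimates eigenvalues through the characteristic polynomial and obtains the asymptotic rate $T^{-1/(2n)}$. Lower bounds are available for unbiased estimation of stable poles [11] and for learning a stabilizing controller [12]. To our knowledge, the worst-case accuracy with which one trajectory determines an unstable spectral radius has not been found.

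This paper finds it for the Gaussian model of [1], with $\rho(A)$ in a compact subset of $(1,\infty)$. This is the range that matters for the test, whose threshold $(1-q)^{-1/2}$ exceeds one. The contributions are as follows.

1. We give an upper confidence bound that does not identify $A$. For $T$ at least a constant multiple of $n$, its error is $O(\rho^{-T/n})$, regardless of $\|A\|$, $B$, the Jordan structure and the other eigenvalues (Theorem 1).
2. We prove a matching lower bound for inputs of bounded power. The constants also match when $n,T/n\to\infty$ and $\|A\|$ is unrestricted (Theorem 2 and Corollary 1).
3. For a small margin $\Delta$, we find the two leading terms of the number of plant samples needed by the test, which has order $n\log(1/\Delta)$ (Theorem 3). If the trajectory length is fixed instead, at least order $\Delta^{-2n}$ trajectories are necessary.
4. We show that the worst-case error of the single-trajectory least-squares spectral radius does not tend to zero, even on a bounded set of $4\times4$ matrices (Theorem 4).

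The estimator borrows the subspace distance of MUSIC [13]. Its analysis uses the Cayley–Hamilton reduction to a moving average, as in [10]. The lower bound is a two-point argument, as in [12], built on the matrices with extremal resolvent from [14], [15]. The counterexample starts from the forward representation of explosive modes used in [7], [8].

Section II states the problem. Section III treats estimation, and Section IV treats the stabilizability test. Section V gives the counterexample, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\top$ denotes transposition without conjugation, whereas $A^T$ is a matrix power. Logarithms are natural, and $O_P$ denotes order in probability.

## II. Problem Formulation

We study the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\sigma_w>0$. Unless stated otherwise, the inputs are i.i.d. $\mathcal N(0,\sigma_u^2I)$ and independent of the noise. Then $e_t:=Bu_t+w_t$ is an i.i.d. Gaussian sequence with nonsingular covariance. The inputs and states are observed up to time $T$. In the lower bounds, $\nu$ is any number such that
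$$\mathbb E\|Bu_t\|^2\le \nu n\sigma_w^2\quad\text{for all }t. \tag{2}$$

The packet indicators $\gamma_t$ are i.i.d. Bernoulli with mean $q$ and independent of the plant. As in [1], we want to decide whether the necessary condition for mean square stabilizability
$$q>1-\rho(A)^{-2} \tag{3}$$
holds. We say that the margin is at least $\Delta$ if $|1-q-\rho(A)^{-2}|\ge\Delta$.

Fix a compact interval $\mathcal I\subset(1,\infty)$. The positive constants $c,C,c_0,C_0$ depend only on $\mathcal I$, and $c,C$ may change between occurrences. The failure probability is $\delta\in(0,1/3]$. For $1<r<R$, define
$$\beta=\beta(r,R):=\frac{R-r}{rR-1},\qquad\text{so that}\qquad R-r=\frac{(r^2-1)\beta}{1-r\beta}. \tag{4}$$
This function increases in $R$ and decreases in $r$.

## III. Single-Trajectory Spectral Radius Estimation

### A. Estimation Error Upper Bounds

If $z$ is an unstable eigenvalue, some linear combination of the states follows $z^t$ up to a stationary error. Algorithm 1 returns the largest modulus for which such a combination exists.

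> **Algorithm 1: Direct Spectral Radius Estimation**
>
> **Require:** $\delta$, a window length $1\le J\le T$, and the states $x_{T-J},\dots,x_T$.
>
> 1. Set $\theta=10\sqrt{(J+1)/\delta^3}$ and, for $z\in\mathbb C$,
> $$D(z)=\min_{v\in\mathbb C^n}\Big(\sum_{t=T-J}^T|v^\top x_t-z^t|^2\Big)^{1/2}.$$
> 2. Return $\hat\rho=\sup\{|z|:\ |z|\ge1,\ D(z)\le\theta\}$.

The value $D(z)$ is the distance from $(z^t)_t$ to the row space of the data matrix, so $D$ is continuous. Taking $v=0$ shows that $\hat\rho\ge1$. We first check that $\hat\rho$ is an upper confidence bound at every sample size.

**Lemma 1.** For all $A$, $B$, $T$ and $J$, we have $\Pr(\hat\rho\ge\rho(A))\ge1-\delta/2$.

*Proof.* We may assume $\rho(A)>1$. Let $v^\top A=\lambda v^\top$ with $v\neq0$ and $|\lambda|=\rho(A)$. Then
$$v^\top x_t=\lambda^t\xi_0-\xi_t,\qquad \xi_t:=\sum_{s\ge t}\lambda^{t-1-s}v^\top e_s. \tag{5}$$
The sequence $\xi_t$ is stationary, and we scale $v$ so that $\mathbb E|\xi_t|^2=1$. The real or the imaginary part of $\xi_0$ has variance at least $1/2$, so
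$$\Pr(|\xi_0|\le\delta/5)\le 2\delta/(5\sqrt\pi)\le\delta/4.$$
By Markov's inequality, $\sum_{t=T-J}^T|\xi_t|^2\le4(J+1)/\delta$ with probability at least $1-\delta/4$. Outside the two exceptional events, the vector $v/\xi_0$ shows that $D(\lambda)\le\theta$. ∎

To exclude larger values of $|z|$, we need a filter that removes the modes of $A$ while attenuating $z^t$ as little as possible.

**Lemma 2.** Let $r\in\mathcal I$ and $\rho(A)\le r$. There are an integer $n\le d\le Cn$ and a real polynomial $g$, with $\deg g\le d-n$ and $g(0)\ne0$, such that $F(\zeta):=g(\zeta)\det(I-\zeta A)$ satisfies
$$|F(\zeta)|\le\tfrac32\quad(|\zeta|=1),\qquad |F(1/z)|\ge\tfrac12\min\{\beta(r,|z|),c_0\}^n\quad(|z|>r).$$

*Proof.* Put $s=\sqrt r$. Order the eigenvalues so that $|\lambda_j|\ge s$ exactly when $j\le k$. The polynomial $P(\zeta)=\prod_{j\le k}(\bar\lambda_j-\zeta)$ is real. Let $g_0$ be the Taylor polynomial of $1/P$ at zero of order $d-n$.

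For $|\zeta|\le1$ and $|\omega|=\sqrt s$, we have $|P(\zeta)/P(\omega)|\le\big(\frac{s+1}{s-\sqrt s}\big)^n$. Cauchy's estimates therefore give, for a suitable $d\le Cn$,
$$|1-P(\zeta)g_0(\zeta)|\le\Big(\frac{s+1}{s-\sqrt s}\Big)^n\sum_{i>d-n}s^{-i/2}\le\frac12\qquad(|\zeta|\le1).$$
Take $g=(1+s)^{k-n}g_0$. Then
$$F(\zeta)=P(\zeta)g_0(\zeta)\prod_{j\le k}\frac{1-\lambda_j\zeta}{\bar\lambda_j-\zeta}\prod_{j>k}\frac{1-\lambda_j\zeta}{1+s}.$$
On the unit circle, every factor in the two products has modulus at most one. This proves the first bound.

Now let $\zeta=1/z$ with $|z|>r$. A factor with $j>k$ has modulus at least $(1-1/s)/(1+s)\ge c_0$. A factor with $j\le k$ has squared modulus
$$\frac{|z-\lambda_j|^2}{|\bar\lambda_jz-1|^2}=\frac{|z-\lambda_j|^2}{|z-\lambda_j|^2+(|z|^2-1)(|\lambda_j|^2-1)}.$$
For fixed moduli, this is smallest when $z$ and $\lambda_j$ have the same argument. It is thus at least $\beta(|\lambda_j|,|z|)^2\ge\beta(r,|z|)^2$. ∎

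The filtered state is a moving average. The next lemma limits the growth of all its linear combinations at once, including those chosen after seeing the data.

**Lemma 3.** Let $m_t\in\mathbb R^n$ be a zero-mean stationary Gaussian process with nonsingular covariance, such that $m_s$ and $m_t$ are uncorrelated for $|s-t|\ge d$. Let $t_0$ be any time, and let $t_1,\dots,t_{2n}$ be equally spaced with spacing $\ell\ge1$. With probability at least $1-\delta/2$,
$$|v^\top m_{t_0}|\le\Lambda\max_{1\le j\le2n}|v^\top m_{t_j}|\quad\text{for all }v\in\mathbb C^n,\qquad \Lambda:=\frac{576\,n^2\,4^{d/\ell}}{\delta^2}.$$

*Proof.* After a change of coordinates, the covariance is $I$. It suffices to consider real unit vectors. Indeed, a complex $v$ can be multiplied by a phase that makes $v^\top m_{t_0}$ real, and then replaced by its real part.

Fix a real unit $v$ and put $k=\lfloor d/\ell\rfloor$. Sampling $v^\top m_t$ every $\ell$ steps gives a stationary sequence of variance one whose covariances vanish beyond lag $k$. By the Fejér–Riesz theorem, it has the law of $\sum_{i=0}^kh_i\varepsilon_{j-i}$. Here the $\varepsilon_j$ are i.i.d. standard normal, and $h(\zeta)=\sum h_i\zeta^i$ has no zeros in the open unit disk.

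Factoring $h$ shows that $|h|\le2^k|h_0|$ on the unit circle. Since $\sum h_i^2=1$, we get $|h_0|\ge2^{-k}$. Conditioning successively on the earlier $\varepsilon_j$ yields, for every $a>0$,
$$\Pr\Big(\max_{1\le j\le 2n}|v^\top m_{t_j}|\le a\Big)\le(2^ka)^{2n}. \tag{6}$$

Set $b^2=12n^2/\delta$ and $a=\delta4^{-k}/(24b)$. By Markov's inequality, $\max_{0\le j\le2n}\|m_{t_j}\|\le b$ with probability at least $1-\delta/4$. Take an $a/(2b)$-net of the unit sphere with at most $(6b/a)^n$ points. The probability that the event in (6) occurs at some net point is at most $(6b4^ka)^n\le\delta/4$.

Outside the two exceptional events, every unit $v$ satisfies $\max_{j\ge1}|v^\top m_{t_j}|\ge a/2$ and $|v^\top m_{t_0}|\le b$. Finally, $2b/a\le\Lambda$. ∎

We now assume, with $C_0$ sufficiently large, that
$$T\ge J\ge C_0\big(n+\log(1/\delta)\big),\qquad\text{and we write}\qquad\Xi:=\frac{n^2}J+\log\frac J\delta. \tag{7}$$
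Under (7), $\Xi/J\le3(\log C_0)/C_0$, which can be made as small as needed.

**Lemma 4.** Let $r\in\mathcal I$ and $\rho(A)\le r$, and assume (7). With probability at least $1-\delta/2$,
$$D(z)\ge e^{-C\Xi}\,|z|^T\min\{\beta(r,|z|),c_0\}^n\qquad\text{for all }|z|>r.$$

*Proof.* Take $F(\zeta)=\sum_{k=0}^dF_k\zeta^k$ from Lemma 2, and put $m_t=\sum_kF_kx_{t-k}$ for $t\ge d$. The polynomial $z^dF(1/z)$ is divisible by $\det(zI-A)$, so $\sum_kF_kA^{d-k}=0$. Expanding each $x_{t-k}$ from time $t-d$ gives
$$m_t=\sum_{j=0}^{d-1}\Big(\sum_{k\le j}F_kA^{j-k}\Big)e_{t-1-j}.$$
The coefficient of $e_{t-1}$ is $F_0I\ne0$, so Lemma 3 applies.

Choose $\ell=\lfloor J/(8n)\rfloor\ge J/(16n)$, $t_0=T$, and $t_j=T-(2n+j)\ell$ for $1\le j\le2n$. These $t_j$ lie in $[T-J/2,\,T-J/8]$, and $\log\Lambda\le C\Xi$ with $C$ independent of $C_0$. For large $C_0$, we have $d\le J/2$ and $\Lambda r^{-J/8}\le1/2$.

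Work on the event of Lemma 3. Fix $|z|>r$ and let $v$ attain $D(z)$. Parseval's identity gives $\sum F_k^2\le9/4$. Hence, by the Cauchy–Schwarz inequality,
$$|v^\top m_{t_j}-F(1/z)z^{t_j}|\le\tfrac32D(z),\qquad 0\le j\le2n.$$
With $Y=|F(1/z)||z|^T$, Lemma 3 yields
$$Y-\tfrac32D(z)\le\Lambda\big(r^{-J/8}Y+\tfrac32D(z)\big).$$
Thus $D(z)\ge Y/(6\Lambda)$, and Lemma 2 completes the proof. ∎

**Theorem 1.** Let $\rho=\rho(A)\in\mathcal I$ and assume (7). With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$0\le\hat\rho-\rho\le(\rho^2-1)\,\rho^{-T/n}\,e^{C\Xi/n}. \tag{8}$$

*Proof.* Work on the events of Lemmas 1 and 4, with $r=\rho$. Suppose that $|z|>\rho$ and $D(z)\le\theta$, and put $\beta=\beta(\rho,|z|)$. Since $\log\theta\le C\Xi$,
$$\min\{\beta,c_0\}\le\rho^{-T/n}e^{C\Xi/n}\le\rho^{-T/(2n)}<\min\{c_0,1/(2\rho)\},$$
where the last two inequalities hold for large $C_0$. The minimum on the left is therefore $\beta$. Moreover,
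$$(1-\rho\beta)^{-1}\le e^{2\rho\beta}\le e^{Cn/T}\le e^{C\Xi/n}.$$
Substituting into (4) bounds $|z|-\rho$ by the right-hand side of (8). ∎

For $T\ge C_0(n+\log(1/\delta))$, the window
$$J=\min\big\{T,\lceil C_0(n^2+\log(1/\delta))\rceil\big\}\qquad\text{gives}\qquad \frac\Xi n\le C\Big(\frac nT+\frac{\log(n/\delta)}n\Big). \tag{9}$$
For fixed $\delta$, the last factor in (8) is then bounded, and it tends to one as $n,T/n\to\infty$. The choice $J=T$ needs no prior knowledge of the plant and only replaces $\log(n/\delta)$ by $\log(T/\delta)$.

### B. Estimation Error Lower Bounds

The next result also allows restarts and feedback.

**Theorem 2.** Let $r<R$ lie in $\mathcal I$, and let $\kappa\in(0,1]$. Consider $N$ trajectories of (1) of length $T$, generated by any causal input policy that satisfies (2) for every $A$. If
$$R^T\Big(\frac{\beta(r,R)}\kappa\Big)^n\le\frac c{\sqrt{N(1+\nu)n^5}}, \tag{10}$$
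then there are real matrices $A_0,A_1$, with $\rho(A_0)=r$ and $\rho(A_1)\ge R$, whose data distributions are within total variation distance $1/4$. For $\kappa=1/(2r)$, both matrices have norm at most $2r+2$.

*Proof.* Let $S$ be the $n\times n$ nilpotent shift, and define
$$M=(I+r\kappa S)(rI+\kappa S)^{-1},\qquad A_0=M^{-1}.$$
For $\kappa=1$, $M$ is the extremal matrix of [14], [15]. All eigenvalues of $A_0$ equal $r$. We have $\|M\|\le1$, because
$$\|(rI+\kappa S)x\|^2-\|(I+r\kappa S)x\|^2=(r^2-1)(\|x\|^2-\kappa^2\|Sx\|^2)\ge0.$$
On $|\zeta|=1/2$, the function $(1+r\zeta)/(r+\zeta)$ has modulus at most $\alpha=(2+r)/(2r+1)<1$. Cauchy's estimates for its $k$th power, together with $S^n=0$, give $\|M^k\|\le2^n\alpha^k$. Combining the two bounds,
$$\sum_{k\ge1}k\|M^k\|\le Cn^2. \tag{11}$$

Put $\mu=1/R$. A direct calculation gives
$$M-\mu I=(r-\mu)(\beta I+\kappa S)(rI+\kappa S)^{-1}.$$
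The corner entry of $(\beta I+\kappa S)^{-1}$ has modulus $\kappa^{n-1}\beta^{-n}$, and $\|(rI+\kappa S)^{-1}\|\le1/(r-1)$. Therefore
$$\|(M-\mu I)^{-1}\|\ge(1-1/r)(\kappa/\beta)^n.$$
Define $G=M^T(RI-A_0)^{-1}$. Then
$$G=\mu M^{T+1}(M-\mu I)^{-1}=\mu^{T+2}(M-\mu I)^{-1}+\sum_{k=0}^T\mu^{T+1-k}M^k.$$
The sum has norm at most $1/(R-1)$. Let $\omega$ be the left-hand side of (10). If the constant in (10) is small enough, we obtain $\|G\|\ge1/(C\omega)\ge1$.

Choose a real unit vector $a$ with $\|Ga\|=\|G\|$, and set
$$E=\|G\|^{-2}a\,(Ga)^\top M^T,\qquad A_1=A_0+E.$$
The vector $x=(RI-A_0)^{-1}a$ satisfies $Ex=a$, so $A_1x=Rx$. If $\kappa=1/(2r)$, then $\|A_0\|\le2r+1$ and $\|E\|\le1$, which gives the norm bound.

For $s\le T$, we have $\|EA_0^s\|\le C\omega\|M^{T-s}\|$. Under $A_0$, $x_t=\sum_{s<t}A_0^se_{t-1-s}$ and $\mathbb E\|e_t\|^2\le(1+\nu)n\sigma_w^2$. Minkowski's inequality and (11) give, for each trajectory,
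$$\sum_{t<T}\big(\mathbb E\|Ex_t\|^2\big)^{1/2}\le C\omega\sigma_w\sqrt{(1+\nu)n}\sum_{k\ge1}k\|M^k\|\le C\omega\sigma_w\sqrt{(1+\nu)n^5}.$$
By the chain rule, the Kullback–Leibler divergence is the sum of $\mathbb E\|Ex_t\|^2/(2\sigma_w^2)$ over all transitions. It is thus at most $CN(1+\nu)n^5\omega^2\le1/8$. Pinsker's inequality finishes the proof. ∎

**Corollary 1.** Let $r\in\mathcal I$ and $T\ge Cn$. Suppose that $\tilde\rho$ is computed from one trajectory and that $\Pr(\tilde\rho\ge\rho(A))\ge2/3$ for every $A$. Then, for some $A$ with $\rho(A)=r$, with probability greater than $1/3$,
$$\tilde\rho-r\ge(r^2-1)\,r^{-T/n}\exp\Big(-\frac{Cn}T-\frac{C\log(2n(1+\nu))}n\Big).$$

*Proof.* Use Theorem 2 with $N=\kappa=1$, $c\le1$, and $\mathcal I$ extended by one unit to the right. Choose $R>r$ giving equality in (10). Then $\beta\le r^{-T/n}$, so (4) gives $R-r\le Cr^{-T/n}\le1$. Consequently,
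$$(R/r)^{T/n}\le\exp\big(C(T/n)r^{-T/n}\big)\le e^{Cn/T}.$$
Since $R-r\ge(r^2-1)\beta$, equality in (10) shows that $R-r$ is at least the stated bound. The event $\tilde\rho\ge R$ has probability at least $2/3$ under $A_1$, hence at least $5/12$ under $A_0$. ∎

Both the rate and the limiting constant in (8) are therefore optimal. The same proof with $\kappa=1/(2r)$ shows that knowing $\|A\|\le2r+2$ lowers the bound by at most a factor $2r$.

## IV. Single-Trajectory Stabilizability Test for NCSs

In this section, $q$ lies in a fixed compact subset of $(0,1)$, and constants depend only on this subset. We choose $\mathcal I$ to contain all the values $(1-q)^{-1/2}$ in its interior. Define
$$T_0=\frac{2n}{\log\frac1{1-q}}\,\log\frac{q\sqrt{1-q}}\Delta .$$

> **Algorithm 2: Stabilizability Test**
>
> **Require:** $\Delta$, $\delta$, $\eta\in(0,1/2]$, one trajectory, and $N_q$ channel samples.
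>
> 1. Compute the sample mean $\hat q$ of the channel samples.
> 2. Compute $\hat\rho$ by Algorithm 1 with the window (9).
> 3. Declare that (3) holds if $\hat\rho^{-2}>1-\hat q-(1-\eta)\Delta$. Otherwise declare that it fails.

**Theorem 3.** Let $0<\Delta\le c$ and $\delta_q\in(0,1)$, and consider all matrices $A$ with margin at least $\Delta$.

(i) Algorithm 2 is correct with probability at least $1-\delta-\delta_q$ if
$$N_q\ge\frac{\log(2/\delta_q)}{2\eta^2\Delta^2},\qquad T\ge T_0+C\Big(\frac n{\log(1/\Delta)}+\eta n+\log\frac n\delta\Big).$$
If $q$ is known, one may take $\hat q=q$ and $\eta=\delta_q=0$, with no channel samples.

(ii) Any single-trajectory test that is correct with probability at least $2/3$ for all these matrices needs
$$T\ge T_0-C\big(n\Delta\log(1/\Delta)+\log(2n(1+\nu))\big).$$
This holds even if the test knows $q$ and $B$ and uses causal inputs satisfying (2).

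*Proof.* Put $r=(1-q+\Delta)^{-1/2}$ and $R_\eta=(1-q-(1-2\eta)\Delta)^{-1/2}$. By the margin assumption, $\rho(A)\le r$ if (3) holds and $\rho(A)\ge R_0$ if it fails. Taylor expansion gives
$$\beta(r,R_\eta)=\frac{(1-\eta)\Delta}{q\sqrt{1-q}}(1+O(\Delta)),\qquad\log R_\eta=\frac12\log\frac1{1-q}+O(\Delta).$$
Hence
$$\log\big(R_\eta^T\beta(r,R_\eta)^n\big)=(T-T_0)\log R_\eta+O\big(\eta n+n\Delta\log(1/\Delta)\big). \tag{12}$$

For (i), Hoeffding's inequality gives $|\hat q-q|\le\eta\Delta$ with probability at least $1-\delta_q$. On this event, the threshold in Algorithm 2 lies in $[R_0^{-2},R_\eta^{-2}]$. If (3) fails, then $\hat\rho\ge R_0$ on the event of Lemma 1, and the answer is correct.

Suppose that (3) holds. For small $\Delta$, we have $T_0\ge cn\log(1/\Delta)\ge C_0n$ and $\beta(r,R_\eta)\le c_0$. In particular, (7) holds. On the event of Lemma 4, equations (9) and (12) show that
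$$D(z)\ge e^{-C\Xi}R_\eta^T\beta(r,R_\eta)^n>\theta\qquad\text{for all }|z|\ge R_\eta.$$
By continuity of $D$, we get $\hat\rho<R_\eta$, and the answer is again correct.

For (ii), suppose the stated inequality fails. Then (12) with $\eta=0$ implies (10) with $R=R_0$ and $N=\kappa=1$. The error probabilities under $A_0$ and $A_1$ sum to at least $3/4$, so one of them exceeds $1/3$. ∎

The two parts identify the coefficients of both $n\log(1/\Delta)$ and $n$ in the sample complexity. For the value $q=0.75$ used in [1] and $\Delta=10^{-3}$, the leading expression is $T_0\approx8.6n$.

**Remark 1.** For fixed $n$, $T$ and $\nu$, Theorem 2 shows that every test needs $N=\Omega(\Delta^{-2n})$ trajectories, even if $\|A\|$ is bounded. Thus the inverse-square law in [1, Corollary 2] cannot extend to small margins when $n\ge2$.

**Remark 2.** Algorithm 2 lets the state grow large, and some such growth is unavoidable. The construction in Theorem 2 with exponent $T=0$ and $\kappa=1/(2r)$ gives $\|A_1-A_0\|\le(C\Delta)^n$. By the same divergence formula, any experiment that separates this pair has $\sum_t\mathbb E\|x_t\|^2\ge c\,\sigma_w^2(C\Delta)^{-2n}$ under $A_0$.

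In an NCS, the plant samples may themselves have to cross the lossy channel. This costs only an additive term that does not depend on $\Delta$. We use the following bound [16, Theorem 6.2.1]: $m$ real polynomials of degree at most $d$ in $k$ variables, where $m\ge k\ge2$, have at most $(50dm/k)^k$ sign patterns.

**Corollary 2.** Suppose that $x_t$ is available only when $\gamma_t=1$, and restrict the sum defining $D(z)$ to those times. Let $L=\log(n/\delta)$. With the window chosen below, Theorem 3(i) holds with the condition on $T$ replaced by $T\ge T_0+CnL(n+L)$.

*Proof.* Deleting terms decreases $D$, so Lemma 1 still holds. It remains to exclude $|z|\ge R_\eta$ when $\rho(A)\le r$.

For a large constant $C_1$, put $h=\lceil C_1nL\rceil$ and $J'=\lceil C_0(n+\log(2h/\delta))\rceil$. Let the window consist of $h$ consecutive blocks of $J'+1$ times. Then $\log(J+1)\le C(L+\log C_1)$.

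For a pair $(v,z)$, call a time $t$ in the window *bad* if $|v^\top x_t-z^t|>\theta$. Write $z^{T-k}=a\zeta^k$ and treat $a,\zeta\in\mathbb C$ as free variables. Given the states, the bad set is determined by the signs of $J+1$ polynomials of degree at most $2J+2$ in $2n+4$ real variables. There are therefore at most $(10(J+1))^{4n+8}$ possible bad sets.

A set of at least $h$ times is entirely dropped with probability at most $e^{-qh}$. For large $C_1$, a union bound shows that, with probability at least $1-\delta/4$, every bad set of size at least $h$ contains a received time. On this event, if the restricted $D(z)$ is at most $\theta$, its minimizer has fewer than $h$ bad times. Some block then contains none.

Apply Lemma 4 to the complete data of each block, with $\delta/(2h)$ in place of $\delta$. Outside a further event of probability $\delta/4$, any such $z$ with $|z|\ge R_\eta$ satisfies
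$$\theta\sqrt{J'+1}\ge e^{-CJ}R_\eta^{T-J}\beta(r,R_\eta)^n.$$
By (12), this is impossible when $T\ge T_0+CJ$ with $C$ large. With $C_1$ fixed, $J\le CnL(n+L)$. ∎

## V. A Counterexample for Least Squares

Algorithm 1 of [1] regresses $x_{t+1}$ on $(x_t,u_t)$ and returns $\rho(\hat A)$. We apply it to the transitions $t=0,\dots,T-1$ of one trajectory. The inconsistency results [6]–[8] concern the matrix $\hat A$ and do not imply that its spectral radius is wrong. The next example produces a spurious eigenvalue larger than all the true ones.

**Theorem 4.** Let $n=4$, $r>1$ and $\sigma_u>0$, and fix any $B$. There are $\epsilon_0>0$ and a convergent sequence of matrices $A_T$ such that, for all large $T$, $\rho(A_T)=r$ and
$$\Pr\big(\rho(\hat A)>r+\epsilon_0\big)\ge2/5,$$
where $\hat A$ is computed from $T$ transitions of the plant $(A_T,B)$.

*Proof.* Let $\lambda_1=r$, $\lambda_2=\sqrt r$ and $\mu_i=\lambda_i-h_i\sqrt T\lambda_i^{-T}$. The constants $h_1>0$ and $h_2\ne0$ are chosen at the end. Let $U$ be the matrix that adds the third coordinate to the fourth, and set
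$$A_T=U^{-1}\operatorname{diag}(\lambda_1,\lambda_2,\mu_1,\mu_2)\,U.$$
This sequence converges, and $\rho(A_T)=r$ for large $T$. We drive all these plants with the same inputs and noise. Limits as $T\to\infty$ are in probability.

*Step 1: change of coordinates.* Write $Ux_t=(a_t,b_t)\in\mathbb R^2\times\mathbb R^2$. As in (5),
$$a_{i,t}=\lambda_i^t\alpha_{i,0}-\alpha_{i,t},\qquad b_{i,t}=\mu_i^t\xi'_{i,0}-\xi'_{i,t},$$
where
$$\alpha_{i,t}=\sum_{s\ge t}\lambda_i^{t-1-s}(Ue_s)_i,\qquad \xi'_{i,t}=\sum_{s\ge t}\mu_i^{t-1-s}(Ue_s)_{i+2}.$$
Define $\xi_{i,t}$ like $\xi'_{i,t}$, with $\lambda_i$ in place of $\mu_i$. Their $L^2$ distance is $O(|\mu_i-\lambda_i|)$, so $\max_{t\le T}|\xi'_{i,t}-\xi_{i,t}|\to0$.

Put $y_{i,t}=b_{i,t}-g_i'a_{i,t}$, where
$$g_i'=\frac{\mu_i^T\xi'_{i,0}}{\lambda_i^T\alpha_{i,0}}\ \to\ g_i:=\frac{\xi_{i,0}}{\alpha_{i,0}}.$$
Least squares commutes with every invertible change of state coordinates, even a random one. We may therefore work in the coordinates $(a,y)$, in which the true matrix tends to $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_1,\lambda_2)$. We have
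$$y_{i,T-k}=\xi'_{i,0}\,\mu_i^T(\mu_i^{-k}-\lambda_i^{-k})+g_i'\alpha_{i,T-k}-\xi'_{i,T-k}.$$
By the mean value theorem, $T^{-1/2}\mu_i^T(\mu_i^{-k}-\lambda_i^{-k})\to h_ik\lambda_i^{-k-1}$ in $\ell^1$, as sequences in $k\ge1$.

*Step 2: limit of the estimate.* Define
$$\psi_t=\Big(\Big(\frac{a_{i,t}}{\lambda_i^T\alpha_{i,0}}\Big)_i,\ \frac{y_t}{\sqrt T},\ \frac{u_t}{\sqrt T}\Big),\qquad\phi_k=\big((\lambda_i^{-k})_i,\ (h_i\xi_{i,0}k\lambda_i^{-k-1})_i,\ 0\big).$$
Also put $s_{i,t}=g_i\alpha_{i,t}-\xi_{i,t}$ and $\tilde w_{i,t}=(Uw_t)_{i+2}-g_i(Uw_t)_i$. The latter is the limiting noise in the $y$ coordinates.

In the covariances below, $g$ is held constant. This is legitimate because it only multiplies sample covariances of the stationary ergodic sequence $(\alpha_t,\xi_t,u_t,w_t)$. Inner products of this sequence with deterministic $\ell^1$-bounded sequences are $O_P(1)$ and vanish after division by $\sqrt T$. Therefore
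$$\sum_{t<T}\psi_t\psi_t^\top\to\Psi:=\sum_{k\ge1}\phi_k\phi_k^\top+\operatorname{Cov}\big((0,s_t,u_t)\big),\qquad\frac1{\sqrt T}\sum_{t<T}\tilde w_t\psi_t^\top\to[\,0\ \ V\ \ 0\,],$$
where $V=\operatorname{Cov}(\tilde w_t,s_t)$. The analogous sum for the noise in the $a$ coordinates also converges. We have $V_{ij}=-\lambda_j^{-1}\operatorname{Cov}(\tilde w_{i,t},\tilde w_{j,t})$, so the choice of $U$ gives $V_{12}=-\sigma_w^2/\lambda_2$.

The $(a,u)$ block of $\Psi$ is zero, and its $(a,a)$ and $(u,u)$ blocks are positive definite. Eliminating $a$ and $u$ leaves the Schur complement $ZQZ+\Gamma$, where:

- $Z=\operatorname{diag}(h_1\xi_{1,0},h_2\xi_{2,0})$;
- $\Gamma\succeq0$ is the covariance of $s_t$ given $u_t$;
- $Q$ is the Gram matrix of the two sequences $(k\lambda_i^{-k-1})_{k\ge1}$ after projecting out $(\lambda_1^{-k})_{k\ge1}$ and $(\lambda_2^{-k})_{k\ge1}$.

None of $V$, $\Gamma$, $Q$ depends on $h_1,h_2$. Step 3 shows that $Q\succ0$, so $\Psi$ is almost surely invertible.

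By the normal equations, the columns of the estimation error that multiply $a$ are $O_P(\sqrt T\lambda_2^{-T})$. Hence $\hat A$ has a block triangular limit in these coordinates, and
$$\rho(\hat A)\to\max\{r,\rho(H)\},\qquad H=\operatorname{diag}(\lambda_1,\lambda_2)+V(ZQZ+\Gamma)^{-1}. \tag{13}$$

*Step 3: the matrix $Q$.* Identify $(f_k)_{k\ge1}$ with $f(\zeta)=\sum f_k\zeta^k$ in the Hardy space $H^2$. The sequences orthogonal to both $(\lambda_j^{-k})_k$ form the space $\Theta H^2$, where
$$\Theta(\zeta)=\zeta\prod_{j=1}^2\frac{1-\lambda_j\zeta}{\lambda_j-\zeta}.$$
Multiplication by $\Theta$ is an isometry. For $f=\Theta\varphi$,
$$\sum_kf_k\,k\lambda_i^{-k-1}=\lambda_i^{-2}f'(1/\lambda_i)=\tau_i\,\varphi(1/\lambda_i),\qquad\tau_i:=\lambda_i^{-2}\Theta'(1/\lambda_i)\ne0.$$
The reproducing kernel of $H^2$ then gives $Q_{ij}=\tau_i\tau_j/(1-(\lambda_i\lambda_j)^{-1})$. Thus $Q\succ0$ and $(Q^{-1})_{21}\ne0$.

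*Step 4: choice of $h_1,h_2$.* Take $h_1=h^2$ and $h_2=\pm h$, and let $h\to\infty$. Almost surely,
$$K:=(ZQZ+\Gamma)^{-1}=Z^{-1}\big(Q^{-1}+O(h^{-2})\big)Z^{-1}.$$
In particular, $\|K\|=O(h^{-2})$ and $K_{11}=O(h^{-4})$. First-order perturbation of the simple eigenvalue $\lambda_1=r$ gives
$$\rho(H)=r+(VK)_{11}+O(h^{-4})=r\pm\frac{V_{12}(Q^{-1})_{21}}{\xi_{1,0}\,\xi_{2,0}}\,h^{-3}+O(h^{-4}).$$
The coefficient of $h^{-3}$ is almost surely nonzero. Choose the deterministic sign for which it is positive with probability at least $1/2$. By Fatou's lemma, we can fix $h$, and then $\epsilon_0>0$, such that $\Pr(\rho(H)>r+\epsilon_0)>2/5$. The claim follows from (13). ∎

If $(1-q)^{-1/2}=r+\epsilon_0/2$, these plants satisfy (3) with a fixed margin. Substituting $\rho(\hat A)$ into (3) nevertheless gives the wrong answer with probability at least $2/5$ for every large $T$.

The proof also shows that $\|\hat A\|=O_P(1)$ and that the inverse Gram matrix of the regressors is $O_P(1/T)$. The data-dependent error bound in [1, Theorem 1] therefore tends to zero on this example, while the actual error does not. That theorem is valid when the noise is independent of all the regressors. It fails for tuples taken from a single trajectory, a use that [1] permits.

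## VI. Conclusion

For unstable Gaussian systems with measured state, the optimal worst-case error of a single-trajectory upper confidence bound for the spectral radius has order $\rho^{-T/n}$, with limiting constant $\rho^2-1$. At a small margin $\Delta$, testing the packet-drop condition therefore takes order $n\log(1/\Delta)$ plant samples. A direct estimator attains these limits, whereas the least-squares spectral radius is not uniformly consistent. We have not determined whether the term $n/\log(1/\Delta)$ in Theorem 3(i) is necessary, or what the exact constant is when a bound on $\|A\|$ is known.
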